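# Multi-Round Influence Maximization without a Model: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Multi-Round Influence Maximization (MRIM) when the network is unknown and must be learned during the campaign. In each of $T$ independent rounds an advertiser seeds at most $k$ of $K$ candidates, and each activated node counts once. Audiences may overlap arbitrarily. We assume that the size of each candidate's cascade has second moment at most $M^2$, and that $M$ and $T$ are known. The benchmark is the optimal adaptive policy that knows the network.

For $k=1$, $K\ge2$, $M\ge5$ and $T/K$ above an absolute constant, we prove that the minimax regret is
$$\Theta\!\left(\frac{MT}{\log (T/K)}\right),$$
with no approximation factor. For any fixed $K>k$ it is $\Theta(MT/\log T)$. The lower bound holds for independent cascades on a known graph. Thus a learner can asymptotically match the optimum, while adaptive greedy can lose a constant fraction even when it knows the network. However, the square-root regret known for disjoint audiences is unattainable.

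For general $k$, given feedback on which seed reaches which node, we obtain a polynomial-time policy with ratio $1-1/e$. Its additive loss is $o(kMT)$ whenever $T/(k^2K\log K)\to\infty$.

## 1 Introduction

An advertiser who works with a roster of influencers usually calls on them many times, and gains little from reaching the same person twice. Sun, Huang, Yu and Chen [1] formalized this task as MRIM. For known diffusion parameters, they gave an adaptive greedy policy with ratio $1-e^{-(1-1/e)}-\varepsilon$. They noted that the online version with unknown parameters, due to Lei et al. [2], had only heuristic solutions. They also asked how short-term use of feedback compares with planning the whole campaign.

The two issues are linked. An influencer who brings the most new users today is a poor choice if others would reach those users later anyway. For this reason greedy seeding can lose a constant fraction of the optimum, even with two candidates and known parameters (Example 1). Estimating current marginal gains more accurately does not help. A learner has to plan for a part of the campaign that it has not observed.

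We determine the cost of doing so. Our policy, Ex-Greedy, asks in round $t$ which seeds would add the most if the campaign so far were repeated $T/t$ times. It answers by extrapolating from how often each node has been activated. For $k=1$ the error of this forecast is about $(T/K)^{-ct/T}$ for a constant $c>0$, and these errors sum to $O(T/\log(T/K))$. We show that no policy does better.

In summary, we prove the following for $K$ candidates whose cascade sizes have second moment at most $M^2$.

(a) For $k=1$, a polynomial-time policy has regret $O(MT/\log(T/K))$ against the adaptive optimum (Theorem 1). For general $k$, regret $O(kMT/\log(T/\binom Kk))$ is attainable once $T/\binom Kk$ is large (Corollary 1).

(b) For $k=1$ this order is optimal in $M$, $K$ and $T$. For fixed $K>k$ it is optimal in $M$ and $T$ (Theorem 2).

(c) For general $k$ and $T\gg k^2K\log K$, a polynomial-time policy attains ratio $1-1/e$ up to an additive $o(kMT)$ (Theorem 1). No larger constant ratio is possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

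These results concern campaigns that are long compared with the roster. Theorem 2 shows that this is necessary for vanishing average regret when $k=1$. They say nothing about short campaigns in which every node is a candidate, and we have not tuned the constants for practical use.

### 1.1 Related Work

Influence maximization and its live-edge models are due to Kempe et al. [3]. Most online work, such as [4], counts a node again in every round, so one seed set stays optimal throughout.

The closest results for counting distinct nodes are those of Bubeck, Ernst and Garivier [5] and Lagrée et al. [6]. The first paper obtains regret $\tilde O(\sqrt{KT})$ when each round yields one item. The second extends that approach to a roster of influencers. Both analyses assume disjoint audiences. We remove this assumption and show that the rate must change.

Forecasting new discoveries goes back to Good and Toulmin [7] and Efron and Thisted [8]. Orlitsky, Suresh and Wu [9] showed that a sample can be extrapolated by a logarithmic factor and no further. Our Lemma 2 is their calculation with an added optimistic term. Raghunathan, Valiant and Zou [10] treat several overlapping populations and use their estimates to allocate further samples. We know of no minimax regret bound for the sequential problem. Exploring uniformly and then committing can require extrapolation by a factor of $K$, which is out of reach when $K\gg\log T$.

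We borrow four other ideas:

- Following the gradient at the current average allocation is a Frank–Wolfe method, used for bandits in [11, 12].
- Running one bandit per seed slot is due to Streeter and Golovin [13].
- Differential privacy was used to control the bias of adaptively gathered data in [14, 15].
- Our lower bound uses moment matching, as in [16].

## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion Model

Let $V$ be a finite set of nodes, and number the candidates $1,\dots,K$. The *outcome* of a round is a random tuple $\xi=(C_1,\dots,C_K)$ of subsets of $V$, which may be arbitrarily correlated. The outcomes $\xi_1,\dots,\xi_T$ are independent and identically distributed. Seeding $S\subseteq[K]$ activates $\bigcup_{i\in S}C_i$ and reveals $(C_i)_{i\in S}$. An instance has *scale* $M$ if $\mathbb E|C_i|^2\le M^2$ for every $i$.

This includes the multi-round triggering model of [1] with seeds restricted to the candidates, and hence the independent cascade (IC) model. There $C_i$ is the set reachable from $i$ in the round's live-edge graph. The feedback of [1], namely the live subgraph reachable from $S$, determines $(C_i)_{i\in S}$.

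### 2.2 Online Multi-Round Influence Maximization

A policy $\pi$ chooses a set $S_t$ of at most $k$ candidates in each round $t$. Its spread $\rho(\pi)$ is the expected number of nodes activated at least once. Let $\mathrm{OPT}$ be the largest spread of a policy that knows the distribution and sees all earlier outcomes in full. This is at least the adaptive optimum of [1] over the same candidates.

**Definition 1.** An *online policy* knows only $K,k,T,M$ and its own feedback. Its *regret* is $\mathrm{OPT}-\rho(\pi)$. The *minimax regret* is the smallest worst-case regret of an online policy over instances of scale $M$.

Throughout the upper bound we use
$$R=\begin{cases}T/K,&k=1,\\ T/(k^2K\log_2K),&k\ge2,\end{cases}\qquad Q=R^{1/12},\qquad D=\lfloor\log_2Q\rfloor .$$
We assume $R\ge R_0$ for a sufficiently large absolute constant $R_0$. All hidden constants are absolute unless stated otherwise.

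**Truncation.** Replace $C_i$ by the empty set whenever $|C_i|>QM$. An online policy can do this to its own feedback. Since $\mathbb E[|C_i|\,\mathbb I\{|C_i|>QM\}]\le M/Q$, truncation lowers the spread of any policy by at most $kMT/Q$. The notation below, and the proofs of Lemmas 1–4 and Theorem 1, refer to the truncated sets.

Let $p_v(S)$ be the probability that $S$ activates $v$ in one round. It is monotone and submodular in $S$, and $\sum_vp_v(S)\le|S|M$. Write $p_v(i\mid S)=p_v(S\cup\{i\})-p_v(S)$ and
$$\bar p_v=\sum_{i=1}^Kp_v(\{i\}),\qquad \Lambda_{v,t}=\sum_{s\le t}p_v(S_s),\qquad f(y)=1-e^{-y}.$$
Let $N_{v,t}$ be the number of rounds up to $t$ in which $v$ is activated.

## 3 The Adaptive Benchmark

We first replace $\mathrm{OPT}$ by a concave program. Call a vector $\lambda$ *feasible* if $\lambda_v=T\,\mathbb E_O[p_v(O)]$ for some random set $O$ of at most $k$ candidates. Let $\lambda^*$ maximize $\sum_vf(\lambda_v)$ over feasible vectors, and let $F^*\le kMT$ be the maximum. The vector $\Lambda_T=(\Lambda_{v,T})_v$ is always feasible.

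**Lemma 1.** $\mathrm{OPT}\le F^*+O(kMT/Q)$.

*Proof.* Fix a policy. We approximate $\Lambda_T$ by a vector from a small fixed family, and then control a martingale for each vector in the family.

*The family.* Let $m=\lceil KQ^2\rceil$. Let $\mathcal N$ consist of the feasible vectors for which $O$ is uniform on a multiset of $m$ seed sets. We have $|\mathcal N|\le2^{m+K}$ for $k=1$, and $|\mathcal N|\le(K+1)^{km}$ in general. In both cases $\ln|\mathcal N|=O(TQ^2/R)$.

Fix a realized sequence $S_1,\dots,S_T$ that uses candidate $i$ exactly $n_i$ times. Sample $m$ of its rounds uniformly with replacement, and let $\lambda\in\mathcal N$ be the resulting vector. Then $\lambda_v$ has mean $\Lambda_{v,T}$ and variance at most
$$\frac Tm\sum_tp_v(S_t)^2\le\frac{kT}{m}\sum_in_i\,p_v(\{i\})^2 .$$
Using $\sum_i\sqrt{n_i}\le\sqrt{KkT}$, we get
$$\mathbb E\|\lambda-\Lambda_T\|_1\le\sqrt{kT/m}\;M\sum_i\sqrt{n_i}\le kMT/Q .$$
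So every realized $\Lambda_T$ is within $\ell_1$ distance $kMT/Q$ of $\mathcal N$.

*The martingales.* Let $U_{v,t}=\mathbb I\{N_{v,t}=0\}$. For a fixed $\lambda\in\mathcal N$ put
$$Y_t=\sum_v\Big[1-U_{v,t}\,e^{-(\lambda_v-\Lambda_{v,t})_+}-(\Lambda_{v,t}-\lambda_v)_+\Big].$$
Then $Y_0\le F^*$, and the number of activated nodes is at most $Y_T+\|\lambda-\Lambda_T\|_1$.

Condition on the past and on $S_t$. Let $p=p_v(S_t)$, $u=(\lambda_v-\Lambda_{v,t-1})_+$ and $p'=\min(p,u)$. The last term for $v$ changes by $-(p-p')$. The expected change of the middle term is
$$U_{v,t-1}\,e^{-u}\big(1-(1-p)e^{p'}\big)\le U_{v,t-1}(p-p'+p^2).$$
So the drift of $Y_t$ is at most $\sum_vU_{v,t-1}p_v(S_t)^2$, a bound that does not depend on $\lambda$.

Sum this bound over all rounds. Nodes with $\bar p_v\le1/Q$ contribute at most $kMT/Q$. There are at most $KMQ\le MT/Q$ other nodes. Each contributes at most $\mathbb E\sum_tU_{v,t-1}p_v(S_t)\le1$ in expectation.

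Each martingale increment of $Y_t$ has conditional range at most $kQM$. By Azuma's inequality, the expected maximum over $\mathcal N$ of the martingale part is
$$O\big(kQM\sqrt{T\ln|\mathcal N|}\big)=O(kMT/Q^4).$$
Choosing the $\lambda\in\mathcal N$ nearest to $\Lambda_T$ and adding the truncation loss proves the lemma. ∎

Drawing every $S_t$ independently from the optimal distribution of $O$ gives spread at least $F^*$. So when the model is known, feedback is worth only $O(kMT/Q)$. Planning can be worth much more.

**Example 1.** Take an IC instance with $K=2$, $k=1$ and $T=10n$. Candidate 1 reaches each node of a set $A$ of size $n$ with probability $2/n$. Candidate 2 reaches each node of $A$ with probability $1/n$, and each of $n^3$ other nodes with probability $1/(2n^3)$. The scale is constant. Always seeding candidate 2 gives spread at least $(1-e^{-10})n+T/2-1$.

While less than half of $A$ is active, exact adaptive greedy chooses candidate 1 in all but at most one round. By Markov's inequality, this phase lasts at least $\lfloor n/8\rfloor$ rounds with probability at least $1/2$. Greedy therefore has spread at most $n+T/2-n/32+O(1)$, and its regret is $\Omega(T)$.

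## 4 Online MRIM

### 4.1 Extrapolated Weights

In round $t$ we would like to give node $v$ the weight
$$w_{v,t}=\exp(-\Lambda_{v,t-1}/q_t),\qquad q_t=t/T.$$
This is roughly the probability of missing $v$ if the seeding so far were scaled up to $T$ rounds. The policy does not know $\Lambda_{v,t-1}$, so it uses a function of the observed count. Let $\delta_t=(1-q_t)^D$. For $0\le N\le D$ define
$$\psi_t(N)=(1-1/q_t)^N\Pr[\mathrm{Bin}(D,q_t)\ge N]+\delta_t2^{-N},$$
with $0^0=1$. Let $\psi_t(N)=0$ for $N>D$.

**Lemma 2.** We have $|\psi_t|\le2Q$. If $N$ is Poisson with mean $\Lambda$, then
$$e^{-\Lambda/q_t}-1/Q\ \le\ \mathbb E\,\psi_t(N)\ \le\ e^{-\Lambda/q_t}+2\delta_te^{-\Lambda/2}.$$

*Proof.* Write $q=q_t$ and let $J\sim\mathrm{Bin}(D,q)$. The first claim follows from $\Pr[J\ge N]\le\binom DNq^N$. For $q=1$ we have $\psi_t(N)=\mathbb I\{N=0\}$, and the second claim is immediate.

Otherwise let $y=\Lambda(1-q)/q$. The first term of $\psi_t$ has expectation $e^{-\Lambda}\,\mathbb E\sum_{j\le J}(-y)^j/j!$. Taylor's formula gives
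$$\sum_{j\le J}\frac{(-y)^j}{j!}-e^{-y}=\int_0^y\frac{(-s)^J}{J!}\,e^{s-y}\,ds .$$
Moreover $\mathbb E[(-s)^J/J!]=\delta_t\,L_D\big(qs/(1-q)\big)$, where $L_D(x)=\sum_j\binom Dj(-x)^j/j!$ is the Laguerre polynomial. It satisfies $|L_D(x)|\le e^{x/2}$ for $x\ge0$ [17]. Here its argument is at most $\Lambda$. So the expectation of the first term is within $\delta_te^{-\Lambda/2}$ of $e^{-\Lambda-y}=e^{-\Lambda/q}$.

The second term has expectation between $\delta_te^{-\Lambda/2}-2^{-D-1}$ and $\delta_te^{-\Lambda/2}$. Adding the two estimates proves the lemma. ∎

### 4.2 The Extrapolating Greedy Policy

We use the following result of Audibert and Bubeck [18]. There is an efficient algorithm for $K$-armed bandits with rewards in $[0,1]$ whose expected total reward over $T$ rounds is within $O(\sqrt{KT})$ of that of every fixed arm. The reward vector may depend on the past, but not on the algorithm's current random choice.

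**Algorithm 1: Ex-Greedy.** The input is $K,k,T,M$ and a warm-up fraction $\tau\in[1/D,1/2]$. All observed sets are truncated as in Section 2.2.

1. Let $b=\lceil\tau T/K\rceil$ and $t_0=bK$. Seed each candidate alone for $b$ rounds and record the counts.
2. Start $k$ independent copies of the bandit algorithm.
3. For $t=t_0+1,\dots,T$:
   - Let copy $j$ choose candidate $i_j$. Seed $S_t=\{i_1,\dots,i_k\}$.
   - For each $j$, compute the reward
   $$r_{t,j}=\sum_{v\in C_{i_j}\setminus(C_{i_1}\cup\dots\cup C_{i_{j-1}})}\psi_t(N_{v,t-1}).$$
   - Give copy $j$ an independently drawn bit with mean $\frac12+\frac{r_{t,j}}{8kQ^5M}$.
   - Update the counts.

Since $|r_{t,j}|\le2Q^2M$, the mean of each bit lies in $[1/4,3/4]$.

The weak bits are needed for the analysis. The weights $\psi_t$ are large and change sign, and Lemma 2 applies only to Poisson counts. A policy that reacted strongly to the counts could distort their distribution.

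**Theorem 1.** Let $\alpha_k=1-(1-1/k)^k$, so that $\alpha_1=1$ and $\alpha_k>1-1/e$. Suppose $R\ge R_0$. Ex-Greedy runs in time polynomial in $K$, $T$ and the size of its feedback. On every instance of scale $M$, its spread $\rho$ satisfies the following.

(a) With $\tau=1/D$,
$$\rho\ge\alpha_k\,\mathrm{OPT}-O\!\left(\frac{kMT}{\log R}\right).$$

(b) With $\tau=(\ln D)/D$,
$$\rho\ge\left(\alpha_k-O\!\left(\frac{\log\log R}{\log R}\right)\right)\mathrm{OPT}-O\!\left(\frac{kMT}{R^{1/12}}\right).$$

Part (b) is the more useful form when most activations are repeats, so that $\mathrm{OPT}$ is far below $kMT$.

### 4.3 Analysis

The warm-up ensures that, for every seed set $S$ and every $t\ge t_0$,
$$p_v(S)\le\bar p_v\le\Lambda_{v,t}/b,\qquad\text{where } b\ge Q^{12}/D.\tag{1}$$

Let $Z_t$ consist of the random tapes of the $k$ bandits and all bits that they received before round $t$. It determines their choices through round $t$, and hence $\Lambda_{v,t-1}$. We show that the counts are almost Poisson even after conditioning on $Z_t$.

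**Lemma 3.** Let $t>t_0$. Let $h$ satisfy $|h|\le2Q$ and $h(N)=0$ for $N>D$. Then for every $v$,
$$\big|\,\mathbb E[h(N_{v,t-1})\mid Z_t]-\mathbb E\,h(\mathrm{Poi}(\Lambda_{v,t-1}))\,\big|=O(1/Q),$$
where the second expectation is over the Poisson variable only.

*Proof.* Fix a value of $Z_t$. By Bayes' rule, the conditional law of $(\xi_1,\dots,\xi_{t-1})$ is the product law reweighted by the likelihood of the received bits. In this likelihood the bandits' choices are fixed. Each factor lies in $[1/4,3/4]$, so changing one reward by $\Delta$ changes the log-likelihood by at most $|\Delta|/(2kQ^5M)$.

Now change a single outcome $\xi_s$. This has two effects.

- The rewards of round $s$ change by at most $4kQ^2M$ in total.
- The counts of at most $2kQM$ nodes change. For each such node, only its next $D+1$ activations can have nonzero weight. Each of these changes one reward by at most $4Q$.

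Hence the log-likelihood changes by at most $\varepsilon=6(D+1)/Q^3$. Given $Z_t$ and all other outcomes before round $t$, the density of $\xi_s$ relative to its prior therefore lies in $[e^{-\varepsilon},e^{\varepsilon}]$. In particular, given $Z_t$ and $\xi_1,\dots,\xi_{s-1}$, node $v$ is activated in round $s$ with probability between $e^{-\varepsilon}p_v(S_s)$ and $e^{\varepsilon}p_v(S_s)$.

Write $\Lambda=\Lambda_{v,t-1}$, and suppose first that $\Lambda\le\sqrt Q$. Couple the activations round by round with independent Bernoulli variables of means $p_v(S_s)$. The coupling fails with probability at most $(e^\varepsilon-1)\Lambda$. By Le Cam's inequality [19], the sum of these variables is within total variation $\sum_sp_v(S_s)^2$ of $\mathrm{Poi}(\Lambda)$. By (1) this is at most $\Lambda^2/b$. The total distance is $O(Q^{-2})$, which suffices.

If $\Lambda>\sqrt Q$, then
$$\Pr[N_{v,t-1}\le D\mid Z_t]\le2^D\,\mathbb E[2^{-N_{v,t-1}}\mid Z_t]\le Qe^{-\sqrt Q/4}.$$
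The Poisson variable obeys the same bound, so both expectations are $O(1/Q)$. ∎

Next we show that the policy is nearly greedy for the ideal weights. Define
$$\sigma_t(S)=\sum_vw_{v,t}\,p_v(S),\qquad B=2\sum_{t>t_0}\delta_t\,\mathbb E\sum_ve^{-\Lambda_{v,t-1}/2}\,p_v(S_t).$$
The function $\sigma_t$ is monotone and submodular. The quantity $B$ bounds the total extrapolation bias.

**Lemma 4.** For every fixed set $O$ of at most $k$ candidates,
$$\sum_{t>t_0}\mathbb E\,\sigma_t(S_t)\ge\alpha_k\sum_{t>t_0}\mathbb E\,\sigma_t(O)-B-O(kMT/Q).$$

*Proof.* Let $S_t^j$ be the set of the first $j$ choices in round $t$. For any candidate $i$, consider the reward that copy $j$ would have received by choosing $i$. Since $\xi_t$ is independent of $Z_t$ and the past, its expectation given $Z_t$ is
$$\sum_v\mathbb E[\psi_t(N_{v,t-1})\mid Z_t]\;p_v(i\mid S_t^{j-1}).$$
Here $\sum_vp_v(i\mid S_t^{j-1})\le M$. Lemmas 2 and 3 give
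$$w_{v,t}-O(1/Q)\le\mathbb E[\psi_t(N_{v,t-1})\mid Z_t]\le w_{v,t}+2\delta_te^{-\Lambda_{v,t-1}/2}+O(1/Q).\tag{2}$$

Measured in rewards, the regret of each copy is $8kQ^5M\cdot O(\sqrt{KT})$. This is $O(MT/Q)$, because $k^2K\le T/Q^{12}$.

Put $W_j=\sum_{t>t_0}\mathbb E\,\sigma_t(S_t^j)$ and $W^*=\sum_{t>t_0}\mathbb E\,\sigma_t(O)$. Apply the lower bound in (2) to a fixed candidate $i$, and the upper bound to the chosen candidate. This gives
$$\sum_{t>t_0}\mathbb E\big[\sigma_t(S_t^{j-1}\cup\{i\})-\sigma_t(S_t^{j-1})\big]\le W_j-W_{j-1}+e_j .$$
Here $e_j\ge0$ is $O(MT/Q)$ plus the expression for $B$ with $p_v(i_j\mid S_t^{j-1})$ in place of $p_v(S_t)$. Thus $\sum_je_j=B+O(kMT/Q)$.

Summing over $i\in O$ and using submodularity gives $W^*-W_{j-1}\le k(W_j-W_{j-1}+e_j)$. Equivalently,
$$W^*-W_j\le(1-1/k)(W^*-W_{j-1})+e_j .$$
Iterating from $W_0=0$ proves the lemma. ∎

*Proof of Theorem 1.* We track the potential $\phi_{v,t}=q_t\,f(\Lambda_{v,t}/q_t)$. Fix $t>t_0$ and write $p=p_v(S_t)$, $y=\Lambda_{v,t-1}/q_t$ and $w=w_{v,t}=e^{-y}$. We pass from $\phi_{v,t-1}$ to $\phi_{v,t}$ in two steps.

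First raise $q_{t-1}$ to $q_t$. The function $q\mapsto qf(\Lambda_{v,t-1}/q)$ is concave, with derivative $f(y)-yw$ at $q_t$. By concavity of $f$, this derivative is at least $f(\mu)-\mu w$ for every $\mu\ge0$. So the potential grows by at least $(f(\mu)-\mu w)/T$.

Then add $p$ to $\Lambda_{v,t-1}$. The potential grows by
$$q_tw\,f(p/q_t)\ge wp-\frac{wp^2}{2q_t}\ge wp-\frac pb,$$
because (1) gives $wp/q_t\le ye^{-y}/b$.

Take $\mu=\alpha_k\lambda_v^*$ and note that $f(\alpha_k\lambda_v^*)\ge\alpha_kf(\lambda_v^*)$. Summing over $v$, we obtain
$$\sum_v(\phi_{v,t}-\phi_{v,t-1})\ge\frac{\alpha_kF^*}{T}+\sigma_t(S_t)-\alpha_k\,\mathbb E_O[\sigma_t(O)]-\frac{kM}{b},$$
where $O$ has the distribution that defines $\lambda^*$. Sum over $t>t_0$ and apply Lemma 4. Since $\phi_{v,t_0}\ge0$ and $t_0\le\tau T+K$,
$$\mathbb E\sum_vf(\Lambda_{v,T})\ge(1-\tau)\alpha_kF^*-B-O(kMT/Q).\tag{3}$$

We now compare the left side with the spread. The warm-up activates $v$ with probability at least $f(\Lambda_{v,t_0})$. For $t>t_0$, apply Lemma 3 with $h(N)=\mathbb I\{N=0\}$. The probability that $v$ is first activated in round $t$ is at least
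$$\mathbb E\big[p_v(S_t)\big(e^{-\Lambda_{v,t-1}}-O(1/Q)\big)\big]\ge\mathbb E\big[f(\Lambda_{v,t})-f(\Lambda_{v,t-1})\big]-O(1/Q)\,\mathbb E\,p_v(S_t).$$
Summing over $v$ and $t$ and using (3) gives
$$\rho\ge(1-\tau)\alpha_kF^*-B-O(kMT/Q).\tag{4}$$

For (a), we have $\tau F^*\le kMT/D$ and
$$B\le2kM\sum_{t=1}^T(1-t/T)^D\le\frac{2kMT}{D+1}.$$

For (b), we have $\delta_t\le e^{-\tau D}=1/D$ for all $t>t_0$. Since $p\le3(1-e^{-p/2})$ on $[0,1]$, telescoping gives
$$\sum_te^{-\Lambda_{v,t-1}/2}p_v(S_t)\le3f(\Lambda_{v,T}).$$
Hence $B\le6F^*/D$.

In both cases the claim follows from (4), Lemma 1 and $D=\Theta(\log R)$. ∎

The factor $\alpha_k$ can be removed in longer campaigns.

**Corollary 1.** If $T\ge R_0\binom Kk$, there is an online policy with regret $O\big(kMT/\log(T/\binom Kk)\big)$ on all instances of scale $M$. It needs to observe only the set of nodes activated in each round.

*Proof.* Treat each set of $k$ candidates as a single candidate. The new instance has scale $kM$ and one seed per round, so Theorem 1(a) applies with $\alpha_1=1$. ∎

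**Remark.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy satisfies Theorem 1(a) for all $k$ with $\alpha_k$ replaced by a constant above $1-1/e$. Consider $K$ subsets of a universe $U$, each of size $|U|/k$. For every $\varepsilon>0$, it is NP-hard to decide whether some $k$ of them cover $U$ or any $k$ of them cover at most $(1-1/e+\varepsilon)|U|$ elements ([20]; see [21, Proposition 3.2]).

Make each set a candidate, with probability-one edges to its elements. Let $T=K^5$, and give each element $T^2$ private leaves with edge probability $T^{-2}$. The scale is $O(|U|/k)$, so the additive loss is $o(T|U|)$. In the first case $\mathrm{OPT}\ge(T-1)|U|$. In the second, every policy has spread at most $(1-1/e+\varepsilon+o(1))T|U|$. Simulating the policy would distinguish the cases.

## 5 A Matching Lower Bound

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds for all $K>k\ge1$, $M\ge5$ and $T\ge CK$. There is a graph with $K$ candidates on which every online policy, even one that knows the graph, has regret at least
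$$\frac{c\,MT}{\log\big(T/(K-k)\big)}$$
for some IC probabilities of scale $M$. The bound holds even against the best non-adaptive schedule.

The construction uses pairs of candidates with a shared audience. Over the whole campaign, each use of the worse member of a pair costs a constant. Yet the two members cannot be told apart until a constant times $1/\log n$ of the pair's $n$ rounds have been spent.

### 5.1 A Pair of Candidates

**Lemma 5.** For every integer $\ell\ge1$ there is a finitely supported signed measure $\omega$ on $[1,9\ell^2]$ such that
$$\sum_u|\omega(u)|=1,\qquad\sum_u\omega(u)u^d=0\quad(0\le d<\ell),\qquad\sum_u\omega(u)e^{-u}\ge\frac1{20}.$$

*Proof.* Suppose a polynomial $P$ of degree less than $\ell$ is within $1/20$ of $e^{-u}$ on $[1,1+8\ell^2]$. Then $|P|\le1/2$ there. Markov's inequality for polynomials bounds $|P'|$ by $2\ell^2\max|P|$ divided by the length of the interval [22], so $|P'|\le1/8$. But $P(1)-P(2)\ge e^{-1}-e^{-2}-1/10>1/8$, a contradiction.

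Hence the best uniform approximation error is at least $1/20$. By duality for best approximation [22], this error equals $\sum_u\omega(u)e^{-u}$ for a measure $\omega$ on $\ell+1$ points that has total variation one and annihilates all such polynomials. ∎

Let $n$ be large, $\ell=\lceil\log_2n\rceil$ and $n_0=\lfloor n/(500\ell)\rfloor$. A *pair* consists of two candidates, each with edges to the same $n$ targets. A fair coin decides which candidate is *good*; the other is *bad*.

Each target independently receives a type $(x,y)$. Its edge from the good candidate has probability $x/n$, and its edge from the bad candidate has probability $y/n$. For each $u$ in the support of $\omega$, with probability $|\omega(u)|/u$ the type is
$$(1.05u,\ u)\ \text{ if }\omega(u)>0,\qquad(u,\ 1.05u)\ \text{ if }\omega(u)<0.$$
With the remaining probability it is $(0,0)$. Thus $x,y\le10\ell^2$ and $\mathbb Ex,\mathbb Ey\le1.05$.

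Put $G(a,a')=\mathbb E f(ax+a'y)$ and $g=\mathbb E[xe^{-x}]\le1$. Up to a small error, $G(a,a')$ is the fraction of targets reached by $an$ uses of the good candidate and $a'n$ uses of the bad one.

**Lemma 6.** For $a,a'\ge0$ let $\Delta(a,a')=G(1,0)+g(a+a'-1)-G(a,a')$. Then $\Delta(a,a')\ge a'/1000$. If $a+a'\le1/500$, then also $\Delta(a,a')\ge0.03$.

*Proof.* The function $G$ is concave. Its partial derivatives at $(1,0)$ are $g$ and $\mathbb E[ye^{-x}]$. Their difference is
$$\frac1{20}\Big(\sum_u\omega(u)e^{-u}-\sum_{\omega(u)>0}\omega(u)\big(e^{-u}-e^{-1.05u}\big)\Big)\ge\frac1{20}\Big(\frac1{20}-\frac1{20e}\Big)>\frac1{1000}.$$
Bounding $G$ by its tangent plane at $(1,0)$ proves the first claim.

Since $1/u\ge e^{1-u}$, a type is nonzero with probability at least $e/20$, and in that case $x\ge1$. Hence
$$G(1,0)-g=\mathbb E[1-e^{-x}-xe^{-x}]\ge(1-2/e)\,e/20>0.035.$$
The second claim follows because $G(a,a')\le1.05(a+a')$. ∎

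Generate the outcomes of each candidate in advance, as a list whose $j$-th entry is revealed at that candidate's $j$-th use.

**Lemma 7.** The first $n_0$ entries of the two lists have joint laws within total variation $1/n$ under the two values of the coin.

*Proof.* Given the coin, the targets are independent. So it suffices to prove distance at most $n^{-2}$ for one target.

Let the target's edge probabilities from the first and second candidate be $x_1/n$ and $x_2/n$. Each pattern of its $2n_0$ observations has a probability $P(x_1,x_2)$ that is a polynomial. Switching the coin changes the probability of the pattern by
$$\sum_u\frac{\omega(u)}u\big[P(1.05u,u)-P(u,1.05u)\big].$$
The constant term of $P$ cancels. By Lemma 5, every monomial of total degree $1,\dots,\ell$ contributes zero.

Summed over all patterns, the absolute values of the coefficients of $P$ are the coefficients of $(1+2x_1/n)^{n_0}(1+2x_2/n)^{n_0}$. The part of total degree $d$ is at most $z^d/d!$, where $z=2n_0(x_1+x_2)/n\le0.08\ell$. So the total variation distance is at most
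$$\sum_{d>\ell}(0.08e\ell/d)^d\le4^{-\ell}\le n^{-2}.\qquad∎$$

### 5.2 Proof of Theorem 2

*The instance.* Take $m=\lfloor(K-k+1)/2\rfloor$ independent pairs on disjoint targets, with $n=\lfloor T/m\rfloor$. Choosing $C$ large makes $n$ large. Add $k-1$ *fillers*: candidates that each have $kT^2$ private targets, with edge probability $1/(kT^2)$. If one candidate is left over, it is isolated. Each target is the first node of a private path of $\lfloor M/5\rfloor$ nodes joined by probability-one edges.

Condition each pair on the event that both candidates have total edge probability at most 3. By Chebyshev's inequality, this event has probability $1-O(\ell^2/n)$. Every cascade size now has second moment at most $19\lfloor M/5\rfloor^2\le M^2$. After the conditioning, the distance in Lemma 7 is still at most $1/3$.

*Adaptivity within a pair.* Suppose the good and bad candidates are used $an$ and $a'n$ times. A target is missed exactly when its first appearances in the two lists come after positions $an$ and $a'n$. Before the conditioning, these pairs of first appearances are independent and identically distributed over the targets.

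The empirical distribution function of $n$ independent points in the plane has expected uniform error $O(n^{-1/2})$ [23]. The conditioning at most doubles this bound. Replacing geometric tails by exponential tails changes each probability by $O(\ell^2/n)$. So even for adaptively chosen $a,a'$, the expected number of targets reached in the pair is
$$n\,\mathbb E\,G(a,a')\pm O(\sqrt n).\tag{5}$$

*Uses of the bad candidate.* Fix an online policy and a pair. List the policy's first $n_0$ uses of the pair, ordering simultaneous uses by candidate number. If there are fewer, pad with the first candidate. Let $X$ be the number of bad entries in this sequence.

The sequence is determined by the first $n_0$ entries of the two lists and by data independent of this pair. Hence
$$\mathbb EX\ge\frac{n_0}{2}\Big(1-\frac13\Big)=\frac{n_0}{3}.$$
Also $n\Delta(a,a')\ge X/1000$. This follows from the first claim of Lemma 6 when no padding is needed, and from the second claim otherwise.

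*Summing.* Suppose the fillers are used $(k-1)T-s$ times in total, where $s\ge0$. They reach at most $(k-1)T-\mathbb Es$ targets in expectation. The pairs are used at most $T+s\le mn+m+s$ times. By (5), the definition of $\Delta$, and $g\le1$, the policy reaches at most
$$mn\,G(1,0)+(k-1)T-\frac{mn_0}{3000}+O(m\sqrt n)$$
targets in expectation.

Compare this with the schedule that seeds all fillers in every round and each good candidate $n$ times. It reaches at least $mn\,G(1,0)+(k-1)T-O(m\sqrt n)$ targets in expectation.

The difference is $\Omega(mn/\log n)=\Omega(T/\log n)$. Each target accounts for $\lfloor M/5\rfloor$ nodes, and the candidates themselves can favor the policy by at most $m+1$ nodes. Since $n\le2T/(K-k)$, the claimed bound holds on average over the instance. It therefore holds for some instance. ∎

Combining Theorems 1 and 2 with Corollary 1 determines the minimax regret.

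**Corollary 2.** Let $M\ge5$. For $k=1$, $K\ge2$ and $T/K$ above an absolute constant, the minimax regret is $\Theta(MT/\log(T/K))$. For fixed $K>k$ and large $T$, it is $\Theta(MT/\log T)$, with constants depending on $K$ and $k$. Both statements remain true if the instances are restricted to IC models whose graph is given to the policy.

## References

[1] L. Sun, W. Huang, P. S. Yu, and W. Chen. Multi-round influence maximization. In *KDD*, 2018. arXiv:1802.04189.

[2] S. Lei, S. Maniu, L. Mo, R. Cheng, and P. Senellart. Online influence maximization. In *KDD*, 2015. arXiv:1506.01188.

[3] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[4] Z. Wen, B. Kveton, M. Valko, and S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. In *NIPS*, 2017.

[5] S. Bubeck, D. Ernst, and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 2013.

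[6] P. Lagrée, O. Cappé, B. Cautis, and S. Maniu. Algorithms for online influencer marketing. arXiv:1702.05354.

[7] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[8] B. Efron and R. Thisted. Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika*, 1976.

[9] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[10] A. Raghunathan, G. Valiant, and J. Zou. Estimating the unseen from multiple populations. In *ICML*, 2017.

[11] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *EC*, 2014.

[12] Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank–Wolfe. In *NIPS*, 2017.

[13] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

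[14] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[15] S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. In *ICML*, 2018.

[16] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[17] G. Szegő. *Orthogonal Polynomials*, Section 7.21. AMS, 4th edition, 1975.

[18] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

[19] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 1960.

[20] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[21] T. Ezra, M. Feldman, and M. Schlesinger. On the (in)approximability of combinatorial contracts. arXiv:2311.18425.

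[22] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[23] J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 1961.
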